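\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}

\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\su}{\mathrm{s}}
\newcommand{\re}{\mathrm{r}}
\newcommand{\Gq}{G_{\mathrm q}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A near-optimal entropy power inequality for i.i.d.\ integer-valued random variables, and a version with quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
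\maketitle

\begin{abstract}
Let $X,X'$ be i.i.d.\ integer-valued random variables with finite entropy $c$ bits. Haghighatshoar, Abbe and Telatar bounded $H(X+X')-H(X)$ from below by a positive function of $c$, and Tao showed that the best such function tends to $\frac12$. We prove that $H(X+X')-H(X)\geq \frac12(1-e^{-5c/4})$. Together with a consequence of Mrs.\ Gerber's Lemma for $c<1$, this gives an explicit bound that is at least $0.7$ times the best possible one at every entropy. The same bound holds with discrete classical side information. With finite-dimensional quantum side information we prove the bound $\frac12(1-e^{-c/3})$, where $c$ is the conditional entropy. The best bound in that setting is $c-(2+o(1))c/\log_2(1/c)$ as $c\to0$, and it approaches $\frac12$ faster than any exponential as $c\to\infty$. In both settings, independent summands with different distributions gain half a bit over their average entropy, up to an exponentially small error.
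\end{abstract}

\section{Introduction}
If $X,X'$ are i.i.d.\ real random variables with finite differential entropy $h(X)$, measured in bits, the entropy power inequality (EPI) of Shannon and Stam \cite{shannon,stam} gives
\begin{align*}
h(X+X')-h(X)\geq \frac12 .
\end{align*}
For integer-valued variables the gap $H(X+X')-H(X)$ is at most $H(X)$, so a lower bound has to depend on the entropy. The best possible bound is
\begin{align*}
G(c)=\inf\{H(X+X')-H(X):\ H(X)=c\}.
\end{align*}

Discrete versions of the EPI are known for binomial \cite{vignat}, uniform \cite{mww} and log-concave \cite{gavalakis,egk} distributions. For addition in other groups there are Mrs.\ Gerber's Lemma (MGL) \cite{wyner_ziv}, its extension by Jog and Anantharam to abelian groups of order $2^n$ \cite{jog}, and recent results on compact groups \cite{gksw}.

For arbitrary distributions on $\mZ$, Tao \cite{tao} proved that $G(c)\geq\frac12-o(1)$ as $c\to\infty$, and the constant is sharp. Haghighatshoar, Abbe and Telatar \cite{hat} found an explicit lower bound on $G$ that is positive for all $c>0$ and tends to $\frac18\log_2e\approx0.18$. They also treated different distributions and conditional entropies. Recently Wang \cite{wang} settled a conjecture of Gavalakis, Goh and Kontoyiannis \cite{ggk} by showing that independent $X,Z$ with $M=\max\{H(X),H(Z)\}>1$ satisfy
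\begin{align}
H(X&+Z)-\frac{H(X)+H(Z)}2\nonumber\\
&\geq\frac12-\frac{3\log_2e}{4(M-1)}-\frac34\log_2\big(1+2^{-(M-1)/2}\big).\label{wang_bound}
\end{align}
These bounds say little at moderate entropy. The function of \cite{hat} is below $0.005$ at $c=1$, and the right side of \eqref{wang_bound} is negative for $M\leq5$.

Quantum side information raises a separate difficulty. The conditional entropy is then no longer an average of entropies of distributions, so one cannot split or rearrange conditional distributions as in \cite{hat,wang}. De Palma \cite{depalma} proved a conditional EPI for continuous variables. Hirche and Reeb \cite{hirche_reeb} showed that the MGL can fail in this setting and proved a weaker bound for bits.

In this paper we determine $G(c)$ up to a factor $0.7$ for every $c$, by a bound that also holds with classical side information. We replace the $O(1/M)$ error in \eqref{wang_bound} by an exponentially small one. Finally, we prove that the half-bit gain on $\mZ$ persists under finite-dimensional quantum side information, with bounds that do not depend on the dimension.

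The proofs use neither rearrangement nor the continuous EPI. They rest on two observations. First, $X+X'$ and $X-X'$ have the same parity, and this forces the \emph{average} of their entropies to exceed $H(X)$. Second, the distribution of $X$ given $X+X'$ is symmetric, and for symmetric distributions sums and differences have the same entropy.

The continuous form of the first observation is a known route to the EPI for symmetric densities; see \cite{wang_madiman}. The passage from two copies of $X$ to $X+X'$ and to $X$ given $X+X'$ is Ar{\i}kan's polarization step \cite{arikan}. The inequality we use for it is the fibring inequality of \cite{gmt,ggmt}, which is related to the doubling argument of \cite{geng_nair}. Applying the MGL one binary digit at a time goes back to \cite{jog}.

{\bf Notation:} Entropies are in bits and $h_2$ is the binary entropy function. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum.

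A \emph{source} is a pair $\bX=(X,B)$, where $X$ is a $\mZ$-valued random variable and $B=(Y,Q)$ is side information. Here $Y$ is a discrete random variable and $Q$ is a finite-dimensional quantum system whose state depends on $(X,Y)$. The entropy of the source is $H(\bX)=H(X|B)$, the average over $Y$ of $S(XQ)-S(Q)$, where $S$ is the von Neumann entropy. It is always assumed finite, which is equivalent to $H(X|Y)<\infty$. A source is \emph{classical} if $Q$ is trivial. Sources are \emph{independent} if their joint state is a product, and a prime denotes an independent copy. \emph{Binary} sources are defined in the same way, with values in $\mZ_2$ and addition $\oplus$.

\section{Results}\label{results}
For $c=h_2(p)$ with $0\leq p\leq\frac12$, let
\begin{align*}
\gamma(c)=h_2(2p(1-p))-c,
\end{align*}
and let $\gamma(c)=0$ for $c>1$. Our first theorem concerns i.i.d.\ summands, with or without classical side information.

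\begin{thm}\label{thm_iid}
Let $g(c)=\frac12(1-e^{-5c/4})\vee\gamma(c)$. If $(X,Y)$ and $(X',Y')$ are i.i.d.\ classical sources, then
$$H(X+X'|Y,Y')-H(X|Y)\geq g(H(X|Y)).$$
Moreover, $0.7\,G(c)\leq g(c)\leq G(c)$ for every $c\geq0$, and $g(c)/G(c)\to1$ both as $c\to0$ and as $c\to\infty$.
\end{thm}

\begin{remark}
The gap is thus at least $0.356$ at one bit of entropy, $0.458$ at two bits and $0.499$ at five bits. On the other hand $G(c)\leq\frac12$ for all $c$, by Lemma \ref{lem_upper}. The new part of $g$ is the first term. The term $\gamma$ is essentially contained in \cite{jog}, and the factor $0.7$ requires it only for $c<0.2$.
\end{remark}

The second theorem allows the summands to have different distributions.

\begin{thm}\label{thm_niid}
If $(X,B)$ and $(Z,C)$ are independent classical sources with entropies $c_1$ and $c_2$, then
$$H(X+Z|B,C)-\frac{c_1+c_2}2\geq\frac12\big(1-e^{-(c_1+c_2)/4}\big).$$
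\end{thm}

\begin{remark}
This is stronger than \eqref{wang_bound} for every $M>1$, because $\frac12(M-1)e^{-M/4}\leq2e^{-5/4}<\frac34\log_2e$. Without side information, the lower bounds of Theorems \ref{thm_iid} and \ref{thm_niid} hold in every torsion-free abelian group. Indeed, they are continuous in the entropies, so the reduction to $\mZ$ in \cite[Section 3.2]{wang} applies.
\end{remark}

For the third theorem, let $\Gq(c)$ be the infimum of $H(X+X'|B,B')-H(X|B)$ over all sources with $H(X|B)=c$, the quantum system having any finite dimension. Clearly $\Gq\leq G$.

\begin{thm}\label{thm_quantum}
The following statements hold.
\begin{itemize}
\item[(a)] $\Gq(c)\geq\frac12(1-e^{-c/3})$ for all $c\geq0$.
\item[(b)] As $c\to0$, both $\Gq(c)$ and $G(c)$ equal
$$c-(2+o(1))\frac{c}{\log_2(1/c)}.$$
\item[(c)] For every $K>1$ there is a constant $C_K$ such that $0\leq\frac12-\Gq(c)\leq C_KK^{-c}$ for all $c\geq0$.
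\item[(d)] Any two independent sources $(X,B)$ and $(Z,C)$ with entropies $c_1$ and $c_2$ satisfy
$$H(X+Z|B,C)-\frac{c_1+c_2}2\geq\frac12\big(1-e^{-(c_1+c_2)/10}\big).$$
\end{itemize}
\end{thm}

\section{Proof techniques}
We reduce all three theorems to an inequality for binary sources. The reduction uses only the following properties of the conditional entropy of classical variables. It is nonnegative, obeys the chain rule, is additive over independent sources, and does not increase under further conditioning. These properties hold with quantum side information, the last one by strong subadditivity \cite{lieb_ruskai}.

For independent sources $\bX=(X,B)$ and $\bZ=(Z,C)$, both integer-valued or both binary, define
\begin{align*}
D_\pm(\bX,\bZ)&=H(X\pm Z|B,C)-\frac{H(\bX)+H(\bZ)}2,\\
\Delta(\bX)&=D_+(\bX,\bX').
\end{align*}
Conditioning on either summand shows that $D_\pm\geq0$.

\begin{definition}
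By a \emph{class} we mean either the classical sources or all sources. A class has \emph{binary constant} $\theta\in(0,1)$ if every binary source $\bU$ in it satisfies
$$\Delta(\bU)\geq\theta\,H(\bU)(1-H(\bU)).$$
\end{definition}

\subsection{EPI for i.i.d.\ random variables}
We first bound $D_++D_-$, and then pass to $D_+$ alone. The first three lemmas are stated for two different sources, as we will need them again.

For $k\geq0$, let $\bU_k$ be the binary source consisting of the digit $\lfloor X/2^k\rfloor\bmod2$ with side information $(X\bmod2^k,B)$. Define $\bV_k$ from $\bZ$ in the same way, and put
\begin{align*}
h_k=\frac{H(\bU_k)+H(\bV_k)}2,\qquad d_k=D_+(\bU_k,\bV_k).
\end{align*}

\begin{lemma}\label{lem_digits}
Let $\bX,\bZ$ be independent sources with average entropy $c$, and write $D_\pm=D_\pm(\bX,\bZ)$. Then $\sum_kh_k=c$ and $D_+\geq\sum_kd_k$. Moreover, for every $k\geq0$,
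\begin{align}\label{digit_bound}
D_++D_-\geq h_k+d_k+2\sum_{j<k}d_j .
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

In \eqref{digit_bound}, one nearly uniform digit already gives almost a full bit, while the gains of the less uniform digits accumulate. The next lemma balances the two effects.

\begin{lemma}\label{lem_sumdiff}
In the setting of Lemma \ref{lem_digits}, suppose that $0<\theta<1$ and $d_k\geq\theta h_k(1-h_k)$ for all $k$. Then
$$D_++D_-\geq1-e^{-2\theta c}.$$
\end{lemma}
\begin{proof}
We may assume that $\delta=1-D_+-D_-$ is positive. Put $A_k=\delta+2\sum_{j<k}d_j$. By \eqref{digit_bound}, $0<A_k\leq1-h_k-d_k\leq1$. Hence
\begin{align}\label{ratio}
\frac{A_{k+1}}{A_k}=1+\frac{2d_k}{A_k}&\geq\frac{1-h_k+d_k}{1-h_k-d_k}\nonumber\\
&\geq\frac{1+\theta h_k}{1-\theta h_k}\geq e^{2\theta h_k}.
\end{align}
It follows that $1\geq A_k\geq\delta\exp(2\theta\sum_{j<k}h_j)$. Now let $k\to\infty$.
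\end{proof}

To remove $D_-$, we split two copies of a source into the \emph{sum source} and the \emph{residual source},
\begin{align*}
\bX^\su&=\big(X+X',\,(B,B')\big),\\
\bX^\re&=\big(X,\,(X+X',B,B')\big).
\end{align*}
Both belong to any class that contains $\bX$. By the chain rule,
\begin{align}\label{split_entropy}
H(\bX^\su)&=H(\bX)+\Delta(\bX),\nonumber\\
H(\bX^\re)&=H(\bX)-\Delta(\bX).
\end{align}

\begin{lemma}\label{lem_split}
Independent sources $\bX,\bZ$, both integer-valued or both binary, satisfy
\begin{align*}
2D_+(\bX,\bZ)&\geq D_+(\bX^\su,\bZ^\su)+D_+(\bX^\re,\bZ^\re),\\
D_+(\bX^\re,\bZ^\re)&=D_-(\bX^\re,\bZ^\re).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

Let $\bX$ be a source of entropy $c$ in a class with binary constant $\theta$. Applying Lemma \ref{lem_sumdiff} to two copies of $\bX^\re$ and then using Lemma \ref{lem_split}, we obtain the recursion
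\begin{align}\label{recursion}
2\Delta(\bX)\geq\Delta(\bX^\su)+\frac12\big(1-e^{-2\theta(c-\Delta(\bX))}\big).
\end{align}
The next lemma extracts a closed form from it.

\begin{lemma}\label{lem_closed}
Let $(\theta,\kappa)$ be $(\frac34,\frac54)$ or $(\frac15,\frac13)$. In a class with binary constant $\theta$, every source satisfies
$$\Delta(\bX)\geq\frac12\big(1-e^{-\kappa H(\bX)}\big).$$
\end{lemma}
\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

For classical sources the binary constant comes from the MGL. Such a bound, with a numerically determined constant close to $0.8$, appears in \cite{guruswami_xia}. We include a proof for $\frac34$.

\begin{lemma}\label{lem_mgl}
The function $\gamma$ is concave on $[0,1]$, and $\gamma(h)/h\to1$ as $h\to0$. Every classical binary source $\bU$ of entropy $h$ satisfies
$$\Delta(\bU)\geq\gamma(h)\geq\tfrac34h(1-h).$$
\end{lemma}
\begin{proof}
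See Appendix \ref{app_iid}.
\end{proof}

To compare $g$ with $G$ we use Bernoulli distributions and discrete Gaussians.

\begin{lemma}\label{lem_upper}
For $c=h_2(p)$ with $0\leq p\leq\frac12$, put $b(c)=c-2p(1-p)$. Then $b$ is increasing and concave, and $G\leq b\leq\frac12$ on $[0,1]$. For $c>1$ we have $G(c)\leq\frac12$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm_iid}}]
Let $\bX$ be a classical source of entropy $c$, and put $g_0(c)=\frac12(1-e^{-5c/4})$. Lemmas \ref{lem_closed} and \ref{lem_mgl} give $\Delta(\bX)\geq g_0(c)$. If $0<c\leq1$, Lemmas \ref{lem_digits} and \ref{lem_mgl} also give
$$\Delta(\bX)\geq\sum_k\gamma(h_k)\geq\sum_k\frac{h_k}c\,\gamma(c)=\gamma(c).$$
This proves the inequality. Taking $Y$ constant, we get $g\leq G$. The two limits follow from $G(c)\leq c\wedge\frac12$, since $\gamma(c)/c\to1$ at $0$ and $g_0\to\frac12$ at infinity.

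It remains to show that $g\geq0.7\,G$. For $c\geq1$ this follows from $g_0(1)>0.356$. For $c\leq1$, the tangents to $b$ at $p=\frac12$ and $p=\frac1{10}$ give
$$b(c)\leq0.194+0.307c,\qquad b(c)\leq0.057+0.496c .$$
The function $g_0$ is concave, with $g_0(0.2)>0.110$ and $g_0(0.65)>0.278$. Comparing values at the endpoints, we see that $g_0$ exceeds $0.7$ times the first line on $[0.65,1]$ and $0.7$ times the second line on $[0.2,0.65]$.

For $c\leq0.2$ we use $\gamma(c)\geq\frac34c(1-c)$. On $[0,\frac1{15}]$ this is at least $0.7c$, and $c\geq b(c)$. On $[\frac1{15},0.2]$ it is at least $0.6c$, whereas $b(c)\leq0.79c$. The last bound holds because $b(c)/c$ is decreasing and is already below $0.79$ at $c=h_2(0.005)<\frac1{15}$.
\end{proof}

\subsection{EPI for non-i.i.d.\ random variables}
For two different sources we have to control the entropy lost in passing to the residual sources. We use a conditional form of the Kaimanovich--Vershik inequality \cite{kv}.

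\begin{lemma}\label{lem_kv}
Independent sources $\bX,\bZ$, both integer-valued or both binary, satisfy $\Delta(\bX)\leq2D_+(\bX,\bZ)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_niid}.
\end{proof}

This lemma also carries the binary inequality over to different sources, with $2\theta/3$ in place of $\theta$. The argument of the previous subsection then gives the following bound.

\begin{lemma}\label{lem_niid}
Let $\bX,\bZ$ be independent sources with average entropy $c$, in a class with binary constant $\theta$. With $\beta=4\theta/3$,
$$D_+(\bX,\bZ)\geq\frac12\big(1-e^{-\beta c/(1+\beta)}\big).$$
\end{lemma}
\begin{proof}
See Appendix \ref{app_niid}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm_niid}}]
By Lemma \ref{lem_mgl} we may apply Lemma \ref{lem_niid} with $\theta=\frac34$. Then $\beta=1$ and $c=(c_1+c_2)/2$.
\end{proof}

\subsection{EPI with quantum side information}
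We now need a binary constant for the class of all sources. The bound of \cite{hirche_reeb} loses a logarithmic factor near entropies $0$ and $1$. This loss matters here, because the entropy of $X$ may be spread thinly over many digits. We avoid it by comparing a quantum source with a classical one.

Let $\bU=(U,B)$ be a binary source with $B$ finite-dimensional. Let $\rho_u$ be the state of $B$ given $U=u$, multiplied by $\pp(U=u)$. Choose orthonormal eigenbases $(e_i)$ of $\rho_0$ and $(f_j)$ of $\rho_1$, with eigenvalues $\lambda_i$ and $\mu_j$, and put $w_{ij}=|\langle e_i|f_j\rangle|^2$. Following Nussbaum and Szko{\l}a \cite{ns}, define a classical source $\bN=(U,N)$ by
\begin{align*}
\pp(U=0,N=(i,j))&=\lambda_iw_{ij},\\
\pp(U=1,N=(i,j))&=\mu_jw_{ij}.
\end{align*}
Let $P=\min_u\pp(U=u|N)$, so that $H(\bN)=\E\,h_2(P)$. Finally, let
$$\ell(p)=\frac{p(1-p)}{1-2p}\log_2\frac{1-p}p,$$
extended by continuity to $[0,\frac12]$.

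\begin{lemma}\label{lem_ns}
We have $\E\,\ell(P)\leq H(\bU)$ and
$$H(\bU)\leq H(\bN)\leq(2\ln2)H(\bU).$$
Moreover, $H(\bU^\re)\leq H(\bN^\re)$ and $H(\bU^{\re\re})\leq H(\bN^{\re\re})$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_quantum}.
\end{proof}

This comparison is useful when $H(\bU)\leq\frac12$. The other half of the range follows from the duality of Renes \cite{renes}, which serves the same purpose in \cite{hirche_reeb}.

\begin{lemma}\label{lem_dual}
For every binary source $\bU$ with finite-dimensional side information there is another such source $\bV$ with $H(\bV)=1-H(\bU)$ and $\Delta(\bV)=\Delta(\bU)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_quantum}.
\end{proof}

\begin{lemma}\label{lem_qbinary}
Every binary source $\bU$ of entropy $h$ satisfies $\Delta(\bU)\geq\frac15h(1-h)$. Moreover, as $u=h\wedge(1-h)\to0$,
$$\Delta(\bU)\geq u-(2+o(1))\frac u{\log_2(1/u)},$$
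where the $o(1)$ term depends only on $u$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_quantum}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm_quantum}}]
The class of all sources has binary constant $\frac15$. Part (a) now follows from Lemma \ref{lem_closed}. Part (d) follows from Lemma \ref{lem_niid}, since $\beta/(1+\beta)=\frac4{19}>\frac15$.

For (b), fix $\epsilon>0$ and let $\bX$ have sufficiently small entropy $c$. Since every $h_k$ is at most $c$, Lemmas \ref{lem_digits} and \ref{lem_qbinary} give
$$\Delta(\bX)\geq\sum_kh_k\Big(1-\frac{2+\epsilon}{\log_2(1/c)}\Big)=c-\frac{(2+\epsilon)c}{\log_2(1/c)}.$$
Conversely, $\Gq(c)\leq G(c)\leq c-2p(1-p)$ for $c=h_2(p)$, and $p\sim c/\log_2(1/c)$ as $c\to0$.

In (c), the left inequality follows from Lemma \ref{lem_upper}. For the right one we sharpen the proof of Lemma \ref{lem_sumdiff} for two copies of a source of entropy $c$, again assuming $\delta>0$. By Lemma \ref{lem_qbinary} there is $\epsilon\in(0,\frac12)$, depending only on $K$, such that $1-h_k<\epsilon$ implies $1-h_k-d_k\leq(1-h_k)/K$. For such $k$, \eqref{ratio} gives $A_{k+1}/A_k\geq K$.

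Put $a=2\epsilon/(5K)$. If $1-h_k\geq\epsilon$ and $A_k\leq a$, then
$$A_{k+1}/A_k=1+2d_k/A_k\geq1+Kh_k\geq K^{h_k}.$$
Thus $A_{k+1}\geq K^{h_k}A_k$ whenever $A_k\leq a$. Let $n\leq\infty$ be the first index with $A_n>a$. Since all $A_k$ are at most $1$, we get $\delta K^{\sum_{k<n}h_k}\leq1$. For the same reason, \eqref{ratio} with $\theta=\frac15$ gives $\sum_{k\geq n}h_k\leq L$, where $L=\frac52\ln(1/a)$. Therefore
\begin{align}\label{superexp}
1-D_+-D_-\leq K^{L-c}.
\end{align}

Now let $M$ be the supremum of $(\frac12-\Delta(\bX))\vee0$ over all sources of entropy at least $c$. If such a source has $\Delta(\bX)<\frac12$, then $H(\bX^\su)\geq c$ and $H(\bX^\re)\geq c-\frac12$. By Lemma \ref{lem_split} and by \eqref{superexp} applied to $\bX^\re$,
$$2\big(\tfrac12-\Delta(\bX)\big)\leq M+\tfrac12K^{L+1/2-c}.$$
Taking the supremum gives $M\leq\frac12K^{L+1/2-c}$.
\end{proof}

\section{Open problems}\label{open_problems}
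\subsection{Closure convexity and classical side information}
Conjecture 1 of \cite{hat} states that the set of triples $(H(X+Z),H(X),H(Z))$, for independent integer-valued $X,Z$, has convex closure. This is false. The set contains $(0,0,0)$. Uniform distributions on $2^n$ consecutive integers show that it also contains points $(s_n,n,n)$ with $n\leq s_n\leq n+1$. Convexity would put $\lim_n(s_n/n,1,1)=(1,1,1)$ in the closure. This contradicts Theorem \ref{thm_niid}, and also Theorem 2 of \cite{hat}.

The conditional inequality deduced from the conjecture in \cite[Theorem 4]{hat} is nevertheless true. Its lower bound is a minimum over parameters $x,y,a,b$. With $s=c_1+c_2$, take $x=y=1-s/4$ and $a=b=2$ if $s\leq2$, and take $x=y=0$ and $a=b=1$ otherwise. The minimum is then seen to be at most $(s\wedge2)/(16\ln2)$, which does not exceed the bound of Theorem \ref{thm_niid}.

We do not know whether classical side information can bring the i.i.d.\ gap below $G(c)$. By Theorem \ref{thm_iid}, it cannot bring it below $0.7\,G(c)$. We have also not determined the exact value of $G(c)$.

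\subsection{The cost of quantum side information}
Theorem \ref{thm_quantum} shows that $\Gq$ and $G$ agree to high accuracy at both ends of the range. Are they equal? The conjecture of Hirche and Reeb \cite{hirche_reeb} would give $\Delta(\bU)\geq\gamma(h\wedge(1-h))$ for every binary source of entropy $h$. By Lemmas \ref{lem_closed} and \ref{lem_mgl}, it would therefore improve the exponent $\frac13$ in Theorem \ref{thm_quantum}(a) to $\frac54$.

\appendices
\section{EPI for i.i.d.\ random variables}\label{app_iid}

\begin{proof}[{\bf Proof of Lemma \ref{lem_digits}}]
Let $\bX_k$ be the source $\lfloor X/2^k\rfloor$ with side information $(X\bmod2^k,B)$, and define $\bZ_k$ likewise. The chain rule gives $H(\bX_k)=H(\bU_k)+H(\bX_{k+1})$. Also
$$H(\bX_k)\leq H(X|X\bmod2^k,Y)\to0,$$
because $H(X|Y)<\infty$ and the residues modulo all powers of $2$ determine $X$. The same holds for $\bZ$, so $\sum_kh_k=c$.

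Let $U,V$ be the parities of $X,Z$. Both $X+Z$ and $X-Z$ have parity $U\oplus V$. Hence
\begin{align*}
H(&X\pm Z|B,C)\\
&=H(U\oplus V|B,C)+H(X\pm Z|U\oplus V,B,C)\\
&\geq H(U\oplus V|B,C)+H(X\pm Z|U,V,B,C).
\end{align*}
Given $U,V$, the variable $X\pm Z$ is in bijection with $\lfloor X/2\rfloor\pm\lfloor Z/2\rfloor$. Subtracting $c$, we get $D_\pm\geq d_0+D_\pm(\bX_1,\bZ_1)$. By induction,
\begin{align}\label{peel}
D_\pm\geq\sum_{j<k}d_j+D_\pm(\bX_k,\bZ_k).
\end{align}
In particular $D_+\geq\sum_kd_k$.

Next, $X+Z$ and $X-Z$ together determine $X$ and $Z$. Therefore
\begin{align}
2c&=H(X+Z|B,C)+H(X-Z|X+Z,B,C)\nonumber\\
&\leq H(X+Z|B,C)+H(X-Z|U\oplus V,B,C)\label{parity}\\
&=H(X+Z|B,C)+H(X-Z|B,C)\nonumber\\
&\qquad-H(U\oplus V|B,C).\nonumber
\end{align}
This says that $D_++D_-\geq h_0+d_0$. Apply this inequality to $\bX_k,\bZ_k$ and use \eqref{peel} to obtain \eqref{digit_bound}.
\end{proof}

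\begin{proof}[{\bf Proof of Lemma \ref{lem_split}}]
Put $E=(B,B',C,C')$, $T_1=X+X'$ and $T_2=Z+Z'$. Then
\begin{align*}
2H(X&+Z|B,C)=H(X+Z,X'+Z'|E)\\
&=H(T_1+T_2|E)+H(X+Z|T_1+T_2,E)\\
&\geq H(T_1+T_2|E)+H(X+Z|T_1,T_2,E).
\end{align*}
Subtracting $H(\bX)+H(\bZ)$ and using \eqref{split_entropy} gives the first claim.

Exchanging $(Z,C)$ with $(Z',C')$ preserves the joint state, fixes $T_1$ and $T_2$, and only permutes the components of $E$. Since $Z'=T_2-Z$, it follows that
\begin{align*}
H(X+Z|T_1,T_2,E)&=H(X+Z'|T_1,T_2,E)\\
&=H(X-Z|T_1,T_2,E).
\end{align*}
This is the second claim.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_closed}}]
Write $F_\alpha(c)=\frac12(1-e^{-\alpha c})$. We first show that, for $c\geq0$ and $t=F_\kappa(c)$,
\begin{align}\label{subsolution}
F_\kappa(c+t)+F_{2\theta}(c-t)\geq2t .
\end{align}
We have $e^{-\kappa c}=1-2t$, and $2\theta/\kappa=\frac65$ in both cases. So \eqref{subsolution} is equivalent to
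\begin{align}\label{scalar}
e^{-\kappa t}+(1-2t)^{1/5}e^{2\theta t}\leq2,\qquad0\leq t<\tfrac12 .
\end{align}
For $(\theta,\kappa)=(\frac15,\frac13)$ each term is at most $1$.

For $(\theta,\kappa)=(\frac34,\frac54)$, write the second term as $y(t)=\sum_ny_nt^n$. From $(1-2t)y'=(1.1-3t)y$ we get
$$(n+1)y_{n+1}=(2n+1.1)y_n-3y_{n-1}.$$
The coefficients $y_0,\dots,y_5$ are
$$1,\ 1.1,\ 0.205,\ -0.7515,\ -1.4876\ldots,\ -2.2566\ldots$$
If $n\geq4$ and $y_n\leq y_{n-1}<0$, then $(n+1)y_{n+1}\leq(2n-1.9)y_n\leq(n+1)y_n$. Hence all later coefficients are negative. We drop them, and we bound $e^{-5t/4}$ from above by its Taylor polynomial of degree four. The left side of \eqref{scalar} is then at most $2-tR(t)$, where
$$R(t)=0.15-0.98625t+1.077t^2+1.385t^3+2.256t^4 .$$
Now $R(\frac14)>0.0012$, $|R'(\frac14)|<0.048$, and $R''\geq2$ for $t\geq0$. Thus $R(t)\geq0.0012-0.048^2/4>0$, which proves \eqref{scalar}.

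Let $M\leq\frac12$ be the supremum of $(F_\kappa(H(\bX))-\Delta(\bX))\vee0$ over the class. Consider a source of entropy $c$ with $\Delta(\bX)=t-v$, where $t=F_\kappa(c)$ and $v>0$. We use \eqref{split_entropy} and \eqref{recursion}, then $F_\kappa'\leq\kappa/2$ and the monotonicity of $F_{2\theta}$, and finally \eqref{subsolution}:
\begin{align*}
2(t-v)&\geq F_\kappa(c+t-v)-M+F_{2\theta}(c-t+v)\\
&\geq F_\kappa(c+t)-\tfrac\kappa2v-M+F_{2\theta}(c-t)\\
&\geq2t-\tfrac\kappa2v-M .
\end{align*}
Hence $(2-\frac\kappa2)v\leq M$, and so $(2-\frac\kappa2)M\leq M$. As $\kappa<2$, this forces $M=0$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_mgl}}]
Let $a*p=a(1-p)+p(1-a)$. The MGL \cite{wyner_ziv} states that $h\mapsto h_2(a*h_2^{-1}(h))$ is convex for each $a\in[0,\frac12]$, where $h_2^{-1}$ takes values in $[0,\frac12]$. Jensen's inequality, applied once over $Y$ and once over $Y'$, gives $\Delta(\bU)\geq\gamma(h)$.

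For $h=h_2(p)$ and $z=1-2p\in(0,1)$,
$$\gamma'(h)=2z\,\frac{\artanh(z^2)}{\artanh z}-1 .$$
The numerator and the denominator of the fraction vanish at $0$. The ratio of their derivatives is $2z/(1+z^2)$, which increases to $1$. By the monotone form of l'H\^opital's rule, the fraction also increases to $1$. Since $z$ decreases as $h$ grows, $\gamma$ is concave and $\gamma'(0+)=1$.

It remains to show that $m(h)=\gamma(h)-\frac34h(1-h)$ is nonnegative. Suppose that $a<b$ and $m(a),m(b)\geq0$. For $h=(1-\lambda)a+\lambda b$ with $0\leq\lambda\leq1$, the concavity of $\gamma$ and the Cauchy--Schwarz inequality give
\begin{align*}
m(h)&\geq(1-\lambda)m(a)+\lambda m(b)-\tfrac34\lambda(1-\lambda)(b-a)^2\\
&\geq\lambda(1-\lambda)\Big[\big(\sqrt{m(a)}+\sqrt{m(b)}\big)^2-\tfrac34(b-a)^2\Big].
\end{align*}
It is therefore enough to check that $\sqrt{m(a)}+\sqrt{m(b)}\geq\frac{\sqrt3}2(b-a)$ for consecutive values of $h$ in the following table, whose middle columns are rounded.
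\begin{center}
\begin{tabular}{cccc}
$p$ & $h=h_2(p)$ & $\gamma(h)$ & $\sqrt{m(h)}\geq$\\ \hline
$0$ & $0$ & $0$ & $0$\\
$0.005$ & $0.04541$ & $0.03505$ & $0.050$\\
$0.03$ & $0.19439$ & $0.12587$ & $0.091$\\
$0.1$ & $0.46900$ & $0.21108$ & $0.155$\\
$0.25$ & $0.81128$ & $0.14316$ & $0.168$\\
$0.5$ & $1$ & $0$ & $0$
\end{tabular}
\end{center}
The five values of $\frac{\sqrt3}2(b-a)$ are less than $0.040$, $0.130$, $0.238$, $0.297$ and $0.164$, so the condition holds on each interval.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_upper}}]
If $X$ is Bernoulli with parameter $p$, then $H(X|X+X')=2p(1-p)$, so the gap is $b(c)$. With $z=1-2p$,
$$b'(c)=1-\frac{z\ln2}{\artanh z}.$$
This is positive and decreasing in $c$, and $b(1)=\frac12$.

For $c>1$, let $\pp(X=x)$ be proportional to $e^{-\alpha(x-1/2)^2}$ on $\mZ$. The entropy is continuous in $\alpha>0$, with limits $\infty$ as $\alpha\to0$ and $1$ as $\alpha\to\infty$. We can therefore choose $\alpha$ so that $H(X)=c$.

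Since $1-X$ has the same distribution as $X$, the parity of $X$ is uniform and $H(X-X')=H(X+X')$. The pair $(X+X'-1,X-X')$ ranges over all integer pairs $(s,t)$ of opposite parity, with probability proportional to $e^{-\alpha(s^2+t^2)/2}$. Hence $X+X'$ and $X-X'$ are independent given their common parity, and \eqref{parity} is an equality for $Z=X'$. The gap is thus exactly $\frac12$.
\end{proof}

\section{EPI for non-i.i.d.\ random variables}\label{app_niid}

\begin{proof}[{\bf Proof of Lemma \ref{lem_kv}}]
Put $E=(B,B',C)$ and $T=X+X'+Z$. By independence and data processing,
\begin{align*}
H(T|E)-H(X+Z|B,C)&=I(X';T|E)\\
&\leq I(X';X'+Z,X|E)\\
&=H(X+Z|B,C)-H(\bZ).
\end{align*}
Also $H(T|E)\geq H(T|Z,E)=H(\bX)+\Delta(\bX)$. Combining the two inequalities proves the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_niid}}]
Let $\bU,\bV$ be independent binary sources in the class, with average entropy $h$. Form a new source by choosing one of them with a fair coin and adding the coin to the side information. It lies in the class and has entropy $h$. Its gap is
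$$\tfrac14\Delta(\bU)+\tfrac14\Delta(\bV)+\tfrac12D_+(\bU,\bV),$$
which is at most $\frac32D_+(\bU,\bV)$ by Lemma \ref{lem_kv}. Thus $D_+(\bU,\bV)\geq\frac{2\theta}3h(1-h)$. So Lemma \ref{lem_sumdiff} applies, with $2\theta/3=\beta/2$ in place of $\theta$, to every independent pair of sources in the class.

Let $F$ be the infimum of $D_+$ over independent pairs in the class with average entropy at least $c$. Take such a pair and put $D=D_+(\bX,\bZ)$. By \eqref{split_entropy} and Lemma \ref{lem_kv}, the sum sources have average entropy at least $c$, and the residual sources have average entropy at least $c-2D$. Lemmas \ref{lem_sumdiff} and \ref{lem_split} give
$$2D\geq F+\tfrac12\big(1-e^{-\beta(c-2D)}\big).$$
Letting $D\to F$, we obtain $1-2F\leq e^{-\beta c}e^{2\beta F}$. If $F\geq\frac12$ we are done. Otherwise $e^{2F}\leq(1-2F)^{-1}$, so $(1-2F)^{1+\beta}\leq e^{-\beta c}$, which is the claim.
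\end{proof}

\section{EPI with quantum side information}\label{app_quantum}

\begin{proof}[{\bf Proof of Lemma \ref{lem_ns}}]
For $t>0$, put $a_t=\rho_0(t+\rho_0)^{-1}$ and $b_t=\rho_1(t+\rho_1)^{-1}$. Then
$$(t+\rho_0)(1-a_tb_t)(t+\rho_1)=t(t+\rho_0+\rho_1).$$
Taking determinants,
\begin{align*}
-\ln\det(1-a_tb_t)=\Tr\Big[&\ln\Big(1+\frac{\rho_0}t\Big)+\ln\Big(1+\frac{\rho_1}t\Big)\\
&-\ln\Big(1+\frac{\rho_0+\rho_1}t\Big)\Big].
\end{align*}
For $x\geq0$ and $T\to\infty$,
$$\int_0^T\ln(1+x/t)\,dt=x\ln T+x-x\ln x+o(1).$$
The terms linear in $x$ cancel in the trace above. The eigenvalues of $a_tb_t$ lie in $[0,1)$, so expanding the logarithm gives
\begin{align}\label{integral}
(\ln2)H(\bU)=\sum_{k\geq1}\frac1k\int_0^\infty\Tr\big[(a_tb_t)^k\big]\,dt,
\end{align}
and all the terms are nonnegative.

The Lieb--Thirring inequality \cite{lieb_thirring} states that $\Tr[(ab)^k]\leq\Tr[a^kb^k]$ for positive semidefinite $a,b$ and integers $k\geq1$. In our case
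$$\Tr[a_t^kb_t^k]=\sum_{i,j}w_{ij}\Big(\frac{\lambda_i\mu_j}{(t+\lambda_i)(t+\mu_j)}\Big)^k .$$
Insert this in \eqref{integral} and apply the same computation to the scalars $\lambda_i,\mu_j$. The result is
$$H(\bU)\leq\sum_{i,j}w_{ij}(\lambda_i+\mu_j)\,h_2\Big(\frac{\lambda_i}{\lambda_i+\mu_j}\Big)=H(\bN).$$
Keeping only the term $k=1$ in \eqref{integral} gives
$$H(\bU)\geq\sum_{i,j}w_{ij}\lambda_i\mu_j\frac{\log_2(\lambda_i/\mu_j)}{\lambda_i-\mu_j}=\E\,\ell(P).$$
In both sums, degenerate terms are defined by continuity.

To obtain $H(\bN)\leq(2\ln2)H(\bU)$, it now suffices to show that $h_2\leq(2\ln2)\ell$. With $z=1-2p$,
$$h_2(p)=1-\sum_{k\geq1}\alpha_kz^{2k},\quad(2\ln2)\ell(p)=1-\sum_{k\geq1}\beta_kz^{2k},$$
where $\alpha_k=1/(2k(2k-1)\ln2)$ and $\beta_k=2/(4k^2-1)$. Both sequences sum to $1$, and $\alpha_k<\beta_k$ for $k\geq2$. Hence
$$\sum_k(\alpha_k-\beta_k)z^{2k}\geq z^2\sum_k(\alpha_k-\beta_k)=0,$$
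as required.

Finally, the two operators describing $\bU^\re$ are block diagonal, with blocks indexed by $U\oplus U'$. The blocks are $\rho_0\otimes\rho_0$ and $\rho_0\otimes\rho_1$ for $U=0$, and $\rho_1\otimes\rho_1$ and $\rho_1\otimes\rho_0$ for $U=1$. Choose the product eigenbases. Eigenvalues and squared overlaps multiply within a block, and vectors in different blocks are orthogonal. The classical source associated with $\bU^\re$ is therefore $\bN^\re$. Repeating the argument, the one associated with $\bU^{\re\re}$ is $\bN^{\re\re}$. The last two claims follow from the bound $H(\bU)\leq H(\bN)$ applied to these sources.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_dual}}]
Let $h=H(\bU)$, and let $\ket{\psi_u}_{BE}$ be a purification of $\rho_u$, of squared norm $\pp(U=u)$. With two further qubits $J,L$, consider the pure state
$$\sum_u\ket u_J\ket u_L\ket{\psi_u}_{BE}.$$
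Put $C=LE$. Let $V$ be the outcome of measuring $J$ in the basis $(\ket0+(-1)^v\ket1)/\sqrt2$, and let $\bV=(V,C)$.

By purity, $S(C)=S(JB)=h+S(B)$. The bit $V$ is uniform. Given $V$, the state of $BC$ is pure and has marginal $\rho_0+\rho_1$ on $B$. Thus $S(VC)=1+S(B)$ and $H(\bV)=1-h$.

Now take two copies. The joint state of $V\oplus V'$ and $CC'$ is unchanged if we measure only $V\oplus V'$. The outcome $s$ corresponds to the subspace of $JJ'$ spanned by
$$\ket{\phi_{s,w}}=\frac{\ket{0,w}+(-1)^s\ket{1,1\oplus w}}{\sqrt2},\qquad w=0,1 .$$
It has probability $\frac12$ and leaves the pure state
$$\sum_{u,u'}(-1)^{su}\ket{\phi_{s,u\oplus u'}}\ket{u,u'}_{LL'}\ket{\psi_u}\ket{\psi_{u'}}.$$
The marginal of this state on $JJ'BB'$ is isometric to the state of $(U\oplus U',B,B')$. By purity, the marginal on $CC'$ has the same entropy, namely $h+\Delta(\bU)+2S(B)$. Therefore
\begin{align*}
H(V\oplus V'|C,C')&=1+h+\Delta(\bU)+2S(B)-2S(C)\\
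&=1-h+\Delta(\bU).\qedhere
\end{align*}
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_qbinary}}]
Merge all values of $Y$ outside a finite set of probability $1-\epsilon$. This changes $h$ by at most $\epsilon$ and $H(U\oplus U'|B,B')$ by at most $2\epsilon$. We may therefore assume that $B$ is finite-dimensional. By Lemma \ref{lem_dual} we may also assume that $0<h\leq\frac12$, the case $h=0$ being trivial. Put $x=H(\bN)$, so that $x\leq2h\ln2$ by Lemma \ref{lem_ns}.

Lemma \ref{lem_split} gives $\Delta(\bU^\re)\leq2\Delta(\bU)$. Hence, by \eqref{split_entropy},
$$H(\bU^{\re\re})=h-\Delta(\bU)-\Delta(\bU^\re)\geq h-3\Delta(\bU).$$
Let $\varphi(y)=y(1+3y)/4$. By Lemma \ref{lem_mgl}, a classical binary source of entropy $y$ has a residual source of entropy at most $\varphi(y)$. Since $\varphi$ is increasing, Lemma \ref{lem_ns} gives
$$h-3\Delta(\bU)\leq H(\bN^{\re\re})\leq\varphi(\varphi(2h\ln2)).$$
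The function $\varphi(\varphi(2h\ln2))/h$ is a polynomial in $h$ with nonnegative coefficients, so it is convex for $h\geq0$. It is below $0.4$ at $h=0$ and equals $0.6939\ldots$ at $h=\frac12$. It is therefore at most $0.4+0.6h$ on $[0,\frac12]$. This proves $\Delta(\bU)\geq\frac15h(1-h)$.

For the second claim, condition on $N,N'$. After relabeling, the two bits are independent and equal to $1$ with probabilities $P$ and $P'$. The event that they differ contributes at most $P+P'$ to the entropy of $U$ given $U\oplus U'$. When they agree, $U$ equals their product, so this event contributes at most
$$h_2(PP')\leq PP'\log_2\frac e{PP'}.$$
Let $\bar p=\E P$. We have $\E[P\log_2(1/P)]\leq x$ and $\bar p\leq x/2$. Taking expectations and using Lemma \ref{lem_ns},
\begin{align}\label{small_h}
h-\Delta(\bU)=H(\bU^\re)\leq H(\bN^\re)\leq(2+3x)\bar p .
\end{align}
With $s=(1-p)/p$, the ratio $\ell(p)/p=\frac s{s-1}\log_2s$ is increasing in $s$ and is at least $\log_2s$. Since $\E\,\ell(P)\leq h$, splitting at a threshold $\tau\in(0,\frac12)$ gives
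$$\bar p\leq\tau+\frac h{\log_2((1-\tau)/\tau)}.$$
For small $h$ take $\tau=h/(\log_2h)^2$. Then $\bar p\leq(1+o(1))h/\log_2(1/h)$. Substituting this and $x\leq2h\ln2$ in \eqref{small_h} completes the proof.
\end{proof}

\end{document}
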